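# The Exact Round Complexity of Nonconvex Nonsmooth Distributed Optimization with One Nonsmooth Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of smooth nonconvex functions over a network, plus a convex regularizer known to one agent. For every connected graph and every position of that agent, we determine up to universal constants the number of communication rounds needed to find an $\epsilon$-stationary point in high dimension with gradient and proximal oracles. If the local functions are $L$-smooth and the initial gap is at most $\Delta$, with $L\Delta\ge2\epsilon^2$, the answer is $\Theta(D+\Gamma L\Delta/\epsilon^2)$. Here $D$ is the largest distance from the nonsmooth agent, and $\Gamma$ is given by a small convex program in the distribution of these distances. The lower bound allows randomization and messages of unlimited length. A deterministic method sending at most two uncompressed vectors per message attains it. On some trees with $N$ agents, the diameter is $\Theta(\sqrt N)$ and the mean distance is $\Theta(\log N)$, but $\Gamma=\Theta(\sqrt{\log\log N})$.

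## 1 INTRODUCTION

Let $N\ge2$ agents occupy the vertices of a connected undirected graph $G$, and consider

$$\min_{x\in\mathbb R^n}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

Agent $i$ holds the smooth function $f_i$. Agent 1 also holds the convex function $h$.

Chen et al. (2021) solve this problem in $O(1/\epsilon^2)$ rounds by a compressed primal-dual method. Their network constant is expressed through $\lambda_1/\lambda_3$. Here $\lambda_1$ is the largest Laplacian eigenvalue, and $\lambda_3$ is the smallest eigenvalue after the row and column of agent 1 are deleted. Their bound thus depends on where the regularizer is held. The ratio is at least $N-1$ on every graph, since $\lambda_3\le\deg(1)/(N-1)$ and $\lambda_1\ge\deg(1)$.

We find the best possible constant $\Gamma$ for each graph and each position of the regularizer. Our contributions are as follows.

- We give a proximal gradient method that needs $O(D+\Gamma L\Delta/\epsilon^2)$ rounds. Distant agents evaluate their gradients at predicted points and correct the error later.
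- We prove a matching lower bound for all randomized oracle algorithms in sufficiently high dimension. It holds for messages of any length, and hence under any compression scheme.
- We show that $\Gamma$ is within a factor $O(\sqrt{\log\log N})$ of the weak $L^1$ norm of the distance to agent 1, and that this factor occurs.

We measure stationarity of $F$ itself; Remark 1 compares this with the criterion of Chen et al. We do not determine the additional cost of compression.

## 2 RELATED WORK

**Lower bounds over networks.** Following Scaman et al. (2017), the usual argument divides a chain function between two distant groups of agents. For nonconvex problems, it gives bounds in terms of the spectral gap (Sun and Hong, 2019; Yuan et al., 2022; Luo et al., 2022) or the diameter (Lu and De Sa, 2021). These are tight for a worst graph with the given parameter, but need not hold on a particular graph. Tyurin and Richtárik (2024) and Tyurin (2026) treat arbitrary networks for smooth stochastic problems, with smoothness measured on the global objective. Our setting limits the curvature that each distant agent can contribute.

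The two-group argument suggests the constant $\kappa$ in (3) below, a distance times a fraction of the agents. Our construction exceeds it by an unbounded factor on some trees. It makes agents at many distances push in the same hidden direction. We take flat gates and random rotations from Woodworth and Srebro (2016) and Carmon et al. (2020).

**Delayed gradients.** Our method is a variant of the proximal incremental aggregated gradient method (Aytekin et al., 2016). Replacing maximum by average delay is a familiar improvement in asynchronous optimization (Koloskova et al., 2022). Linear prediction of iterates (Kosson et al., 2021) and delayed correction (Zhu et al., 2021) are also known. We show that their combination can beat the average delay and is optimal on every graph. Lemma 1 uses a discrete form of the classical Marcinkiewicz square-function estimate (Stein, 1970).

## 3 ALGORITHM AND MAIN RESULTS

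**Assumption 1.** Each $\nabla f_i$ is $L_i$-Lipschitz, where $L_i>0$ and $L_1\le\sum_{i\ge2}L_i$. The function $h$ is proper, closed and convex, and $F(0)-\inf F\le\Delta$. We write $L=\frac1N\sum_iL_i$.

Equal constants $L_i=L$ satisfy the condition on $L_1$.

**Definition 1.** A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$.

**Definition 2.** In each round of an *algorithm*, every agent makes at most $Q$ adaptive oracle calls and then sends arbitrary messages to its neighbors. A call by agent $i$ returns $(f_i(x),\nabla f_i(x))$ at a point of its choice. Agent 1 may also request $\operatorname{prox}_{\eta h}(v)$ and the value of $h$ there, for any $v$ and $\eta>0$. The agents know $G$ and all parameters, and share a random seed. Agent 1 produces the output after its calls in the last round.

Let $r_i$ be the distance from agent $i$ to agent 1, $D=\max_ir_i$, and $K=\lfloor\log_2D\rfloor+1$. For $0\le\ell<K$, define level $\ell$ and its weight by

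$$V_\ell=\{i:2^\ell\le r_i<2^{\ell+1}\},\qquad\theta_\ell=\frac1{NL}\sum_{i\in V_\ell}L_i.$$

**Definition 3.** The constant $\Gamma>0$ is defined by

$$\Gamma^2=\max_{\sigma\ge0}\Big\{\sum_k\Big(\sum_{\ell\ge k}\theta_\ell\sigma_{\ell k}\Big)^2:\ \sum_{\ell,k}\frac{\sigma_{\ell k}^2}{4^\ell}\le1,\quad\sum_k\frac{\sigma_{\ell k}^2}{4^k}\le1\ \text{ for every }\ell\Big\}, \tag{2}$$

where the indices satisfy $0\le k\le\ell<K$.

In the variables $\sigma_{\ell k}^2$, the objective is concave and the constraints are linear. One can read $\sigma_{\ell k}$ as the gradient error that level $\ell$ produces at time scale $2^k$. Taking the single nonzero entry $\sigma_{\ell\ell}=2^\ell$ gives $\theta_\ell\le2^{-\ell}\Gamma$. Since $\sum_\ell\theta_\ell\ge1/2$, it follows that $\Gamma\ge1/4$.

**Algorithm 1.** Set $\eta=1/(404\Gamma L)$, $\tau_\ell=2^{\ell+2}$, and $x^t=0$ for $t\le0$. Write $p_\ell^t=2x^{t-\tau_\ell}-x^{t-2\tau_\ell}$. For $t=0,\dots,T-1$, compute

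$$
\begin{aligned}
d_1^t&=\nabla f_1(x^t),\\
d_i^t&=\nabla f_i(p_\ell^t)+\nabla f_i(x^{t-\tau_\ell})-\nabla f_i(p_\ell^{t-\tau_\ell})\qquad(i\in V_\ell),\\
x^{t+1}&=\operatorname{prox}_{\eta h}(x^t-\eta d^t),\qquad d^t=\tfrac1N\textstyle\sum_id_i^t.
\end{aligned}
$$

Return the iterate $x^{t+1}$ for which $\nu^{t+1}=\nabla f(x^{t+1})-d^t-(x^{t+1}-x^t)/\eta$ has the smallest norm.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $T=\lceil2000\Gamma L\Delta/\epsilon^2\rceil$ returns an $\epsilon$-stationary point. It can be run in $T+3D$ rounds, with $Q=2$ and at most two vectors of $\mathbb R^n$ per message.*

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Fix $G$, constants $L_i$ as in Assumption 1, a finite $Q$, and $\Delta,\epsilon>0$ with $L\Delta\ge2\epsilon^2$. For all sufficiently large $n$, there is a distribution over instances satisfying Assumption 1 on which every algorithm using at most*

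$$c_0\big(D+\Gamma L\Delta/\epsilon^2\big)$$

*rounds returns an $\epsilon$-stationary point with probability at most $1/2$.*

To compare $\Gamma$ with simpler quantities, define the weak $L^1$ norm and the mean of the distance:

$$\kappa=\max_{r\ge1}\frac r{NL}\sum_{i:r_i\ge r}L_i,\qquad\bar r=\frac1{NL}\sum_iL_ir_i. \tag{3}$$

**Corollary 1.** *On every graph,*

$$\kappa/4\le\Gamma\le\min\Big\{\bar r,\ \big(2+\sqrt{\lceil\log_4K\rceil}\big)\kappa\Big\}.$$

*If all $L_i$ are equal, then $\Gamma=\Theta(D)$ on vertex-transitive graphs. With equal $L_i$, there is also a family of trees with*

$$D=\Theta(\sqrt N),\qquad\bar r=\Theta(\log N),\qquad\kappa=\Theta(1),\qquad\Gamma=\Theta\big(\sqrt{\log\log N}\big).$$

**Remark 1.** Suppose $L_i=L$. Let $A$ be the incidence operator and $\lambda_2$ the smallest nonzero Laplacian eigenvalue. Chen et al. call local copies $\mathbf x$ with a multiplier an $\epsilon$-solution if the Lagrangian has a subgradient $\nu$ with $N\|\nu\|^2\le\epsilon^2$, and $L^2\|A\mathbf x\|^2\le N\lambda_2\epsilon^2$.

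An $\epsilon$-stationary point, copied to all agents, is an $\epsilon$-solution for a suitable multiplier. Conversely, the copy $x_1$ in an $\epsilon$-solution is $(1+\sqrt{\lambda_2/\lambda_3})\epsilon$-stationary. We do not claim that $\Gamma$ is optimal for their weaker criterion.

## 4 PROOF OF THEOREM 1

**Notation 1.** For the analysis, put $x^t=x^T$ for $t>T$, and extend the formulas for $p_\ell^t$ and $d^t$ to all $t\in\mathbb Z$. Define

$$v^t=x^t-x^{t-1},\qquad e_\ell^t=\frac1{NL\theta_\ell}\sum_{i\in V_\ell}\big(\nabla f_i(x^t)-\nabla f_i(p_\ell^t)\big),\qquad E^t=\nabla f(x^t)-d^t.$$

These sequences have finite support. For such a sequence, write $\|v\|^2=\sum_t\|v^t\|^2$. We use Fourier transforms on $[-\pi,\pi]$, normalized to be isometric.

We begin with two bounds on the prediction errors. They correspond to the two constraints in (2).

**Lemma 1.** *We have $\sum_\ell4^{-\ell}\|e_\ell\|^2\le21^2\|v\|^2$, and $\sum_t\|e_\ell^t-e_\ell^{t-1}\|^2\le16\|v\|^2$ for every $\ell$.*

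*Proof.* Lipschitz continuity gives

$$\|e_\ell^t-e_\ell^{t-1}\|\le\|v^t\|+2\|v^{t-\tau_\ell}\|+\|v^{t-2\tau_\ell}\|,$$

which proves the second claim.

It also gives $\|e_\ell^t\|\le\|x^t-p_\ell^t\|$. The sequence $x-p_\ell$ is obtained from $v$ by the Fourier multiplier $(1-e^{-\mathrm i\tau_\ell\omega})^2/(1-e^{-\mathrm i\omega})$. Put $u_\ell=\tau_\ell|\omega|$. Using $|1-e^{-\mathrm i\omega}|\ge2|\omega|/\pi$ and summing two geometric series, we get

$$\sum_\ell4^{-\ell}\frac{|1-e^{-\mathrm i\tau_\ell\omega}|^4}{|1-e^{-\mathrm i\omega}|^2}\le4\pi^2\sum_\ell\min\Big\{u_\ell^2,\frac{16}{u_\ell^2}\Big\}\le\frac{128\pi^2}3<21^2.$$

Parseval's identity proves the first claim. □

The delayed correction damps the low frequencies of each $e_\ell$. This leads to a bound on the total error.

**Lemma 2.** *We have $\|E\|\le200\Gamma L\|v\|$.*

*Proof.* By construction, $E^t=L\sum_\ell\theta_\ell(e_\ell^t-e_\ell^{t-\tau_\ell})$. For every $k\ge0$, let $I_k=\{\omega:\pi2^{-k-1}<|\omega|\le\pi2^{-k}\}$, and let $\sigma_{\ell k}$ be the $L^2$ norm of $\hat e_\ell$ on $I_k$. On this set $|1-e^{-\mathrm i\omega}|\ge2^{-k}$. Lemma 1 therefore gives

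$$\sum_{\ell,k}4^{-\ell}\sigma_{\ell k}^2\le21^2\|v\|^2,\qquad\sum_k4^{-k}\sigma_{\ell k}^2\le16\|v\|^2. \tag{4}$$

On $I_k$ we also have $|1-e^{-\mathrm i\tau_\ell\omega}|\le\min\{2,4\pi2^{\ell-k}\}$. Hence

$$\frac1L\|\hat E\|_{L^2(I_k)}\le2\sum_{\ell\ge k}\theta_\ell\sigma_{\ell k}+4\pi\sum_{\ell<k}2^{\ell-k}\theta_\ell\sigma_{\ell k}.$$

By (2) and (4), the first term has Euclidean norm at most $42\Gamma\|v\|$ as a sequence in $k$. By $\theta_\ell\le2^{-\ell}\Gamma$ and Cauchy–Schwarz, the second term is at most $(4\pi/\sqrt3)\Gamma(\sum_\ell4^{-\ell}\sigma_{\ell k}^2)^{1/2}$. Its norm in $k$ is thus at most $153\Gamma\|v\|$. □

*Proof of Theorem 1.* The proximal step gives $-d^t-v^{t+1}/\eta\in\partial h(x^{t+1})$. Consequently $\nu^{t+1}\in\nabla f(x^{t+1})+\partial h(x^{t+1})$, and

$$F(x^{t+1})-F(x^t)\le\langle E^t,v^{t+1}\rangle-(1/\eta-L/2)\|v^{t+1}\|^2.$$

Summing over $t$ and using Lemma 2 and $\Gamma\ge1/4$, we find $202\Gamma L\|v\|^2\le\Delta$. Since $\nu^{t+1}=\nabla f(x^{t+1})-\nabla f(x^t)+E^t-v^{t+1}/\eta$, it follows that

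$$\sum_{t=1}^T\|\nu^t\|^2\le(608\Gamma L)^2\|v\|^2\le2000\Gamma L\Delta.$$

The output is therefore $\epsilon$-stationary.

To run the method, use a shortest-path tree rooted at agent 1, and number the rounds from $1-D$ to $T+2D$.

- Agent 1 computes $x^t$ in round $t$ and sends it down the tree. Agent $i\in V_\ell$ has it in round $t+r_i$, and then evaluates its gradient at $x^t$ and $p_\ell^{t+\tau_\ell}$. Gradients at $0$ are evaluated in the first round.
- Agent $i$ sends its parent the sum of $d_j^t$ over its subtree in round $t+1-r_i$. Its children's sums have arrived by then. So has $x^{t-\tau_\ell}$, because $2r_i<\tau_\ell$.
- Agent $i$ sends the subtree sum of $\nabla f_j(x^t)$ in round $t+2D-r_i$. Agent 1 thus learns $\nu^t$ in round $t+2D$ and can select the output. □

## 5 PROOF OF THEOREM 2

All constants in this section, including those in $O(\cdot)$, are universal. We first remove the shortest time scales from (2).

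**Lemma 3.** *Let $g=\Gamma/2$. There is a feasible $\sigma$ in (2) such that $\sigma_{\ell k}=0$ whenever $2^k<g$, and the numbers $b_k=\sum_{\ell\ge k}\theta_\ell\sigma_{\ell k}$ satisfy $\sum_kb_k^2=g^2$.*

*Proof.* Take a maximizer, so that $\sum_kb_k^2=4g^2$. The second constraint gives $b_k\le2^k$. The indices with $2^k<g$ therefore contribute at most $4g^2/3$. Set those entries to zero and scale the others down. □

From now on, $\ell$ ranges over the levels with $2^\ell\ge g$, and $k$ over the indices with $b_k>0$. We set $\sigma_{\ell k}=0$ for $k>\ell$.

**Notation 2.** Define

$$w_\ell=\frac{\theta_\ell}{g^2}\sum_k\sigma_{\ell k}b_k,\qquad s_\ell^2=\sum_k\sigma_{\ell k}^2+g^2+4^\ell w_\ell,\qquad\alpha_\ell=\frac{s_\ell}{2^\ell},\qquad q_{\ell k}=\sigma_{\ell k}+b_k.$$

Then

$$\sum_\ell w_\ell=1,\qquad w_\ell\le\alpha_\ell^2,\qquad\sum_\ell\alpha_\ell^2\le4,\qquad g\alpha_\ell\le s_\ell. \tag{5}$$

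Fix smooth nondecreasing functions $\phi$ and $\chi$ as follows. The function $\phi$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\chi$ is the identity on $[-1,1]$, and $\chi'=0$ outside $[-2,2]$. Put

$$\psi(u)=\int_0^u\phi,\qquad\rho_{kj}(c)=\phi(2^{-k}c-j+1)-\phi(2^{-k}c-j).$$

The function $\rho_{kj}\ge0$ is supported in $((j-1)2^k,(j+1)2^k)$. For each $k$, at most two of these intervals contain a given point. Let $R$ be a positive multiple of $2^K$. Then $\sum_{j=0}^{R/2^k}\rho_{kj}=1$ on $[0,R]$.

The variable $y=(c,m,z)$ consists of a *clock* $c$, *gates* $m_{\ell j}$ for $1\le j\le R/2^\ell$, and *triggers* $z_{kj}$ for $0\le j\le R/2^k$. Its feasible box is

$$X=\{0\le c\le R,\quad-g\alpha_\ell\le m_{\ell j}\le s_\ell,\quad|z_{kj}|\le b_k\}.$$

Let $a_{\ell0}=1$ and $a_{\ell j}=\phi(m_{\ell j}/s_\ell)$ for $j\ge1$. On the whole space, define

$$
\begin{aligned}
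B_\ell&=\sum_{j\ge0}\rho_{\ell j}(c)a_{\ell j},\qquad B=\sum_\ell w_\ell B_\ell,\\
P_k&=\sum_{j\ge0}\rho_{kj}(c)\phi(z_{kj}/b_k),\qquad P=g^{-2}\sum_kb_k^2P_k,\\
M&=\sum_\ell\alpha_\ell^2\sum_{j\ge1}\rho_{\ell j}(c)\Big(1+\chi\Big(\frac{m_{\ell j}}{g\alpha_\ell}\Big)\Big),\\
Z_\ell&=\sum_k\sigma_{\ell k}\sum_{j\ge0}\rho_{kj}(c)\big(b_k+q_{\ell k}\chi(z_{kj}/q_{\ell k})\big),\\
\Phi&=\Lambda g\int_0^c\Big(\frac12-B(u,m)\Big)du-g^2PM-\sum_\ell\sum_{j\ge1}g^2\alpha_\ell^2\psi\Big(\frac{m_{\ell j}}{g\alpha_\ell}\Big),\\
\Psi&=\Phi-\sum_\ell\theta_\ell B_\ell Z_\ell.
\end{aligned}
$$

The constant $\Lambda$ is chosen in Lemma 5, from estimates that do not involve it.

Agent 1 will hold $\Phi$, and the agents of level $\ell$ will hold $-B_\ell Z_\ell$. When their current gate is open, these agents push the current triggers. When triggers have moved, agent 1 opens the current gates. The clock lets many levels select the same trigger, so that their forces add.

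We first check that the construction has bounded curvature.

**Lemma 4.** *Say that $Y$ has scale $s$ if $|Y|=O(1)$, $\|\nabla Y\|=O(1/s)$ and $\|\nabla^2Y\|=O(1/s^2)$ everywhere. Then $PM$ has scale $g$, the function $B_\ell Z_\ell/s_\ell^2$ has scale $s_\ell$, and $\|\nabla^2\Phi\|\le C_0$ for a constant $C_0$.*

*Proof.* Consider a sum $Y=\sum_kp_k\sum_j\rho_{kj}(c)H_{kj}(y_{kj}/t_k)$, where $p_k\ge0$ and the $H_{kj}$ and their first two derivatives are $O(1)$. Suppose that

$$\sum_kp_k=O(1),\qquad p_k/t_k^2=O(s^{-2}),\qquad\sum_kp_k4^{-k}=O(s^{-2}). \tag{6}$$

Up to constants, the first derivatives in the clock and in the other variables have norms at most $\sum_kp_k2^{-k}$ and $(\sum_kp_k^2/t_k^2)^{1/2}$. Both are $O(1/s)$. The clock, mixed and remaining Hessian blocks have norms bounded, up to constants, by

$$\sum_kp_k4^{-k},\qquad\Big(\sum_kp_k^24^{-k}/t_k^2\Big)^{1/2},\qquad\max_kp_k/t_k^2.$$

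All three are $O(1/s^2)$, so $Y$ has scale $s$. We apply this four times.

| $Y$ | weights $p$ | widths $t$ | scale $s$ |
|---|---|---|---|
| $P$ | $b_k^2/g^2$ | $b_k$ | $g$ |
| $M$ | $\alpha_\ell^2$ | $g\alpha_\ell$ | $g$ |
| $B_\ell$ | $1$ | $s_\ell$ | $s_\ell$ |
| $Z_\ell/s_\ell^2$ | $\sigma_{\ell k}q_{\ell k}/s_\ell^2$ | $q_{\ell k}$ | $s_\ell$ |

For the first three rows, (6) follows from (5) and $2^k,2^\ell\ge g$. For the last row, use $\sigma_{\ell k}\le q_{\ell k}$ together with $\sum_kq_{\ell k}^2\le2s_\ell^2$ and $\sum_k4^{-k}q_{\ell k}^2\le4$. The last inequality uses the second constraint of (2). A product of two functions of scale $s$ has scale $s$, which gives the first two claims.

The last term of $\Phi$ has a bounded diagonal Hessian. For $g\int_0^cB$, use $|\int_0^c\rho_{\ell j}|\le2^{\ell+1}$. Its three Hessian blocks are bounded, up to constants, by

$$g\sum_\ell w_\ell2^{-\ell},\qquad g\Big(\sum_\ell w_\ell^2/s_\ell^2\Big)^{1/2},\qquad\max_\ell gw_\ell2^\ell/s_\ell^2.$$

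Each is at most one, because $s_\ell^2\ge4^\ell w_\ell$ and $2^\ell\ge g$. □

Next we show that a nearly stationary point must open one of the last gates.

**Lemma 5.** *For a suitable constant $\Lambda$, we have $\Psi(0)-\inf_X\Psi=O(gR)$. Moreover, if $y\in X$ and $a_{\ell,R/2^\ell}=0$ for every $\ell$, then every $\xi\in\nabla\Psi(y)+N_X(y)$ satisfies $\|\xi\|^2\ge g^2/2048$. Here $N_X$ is the normal cone.*

*Proof.* On $X$ we have $Z_\ell=\sum_{k,j}\sigma_{\ell k}\rho_{kj}(b_k+z_{kj})\ge0$. Since $\sum_{\ell,k}\theta_\ell\sigma_{\ell k}b_k=g^2$, the sum $\sum_\ell\theta_\ell B_\ell Z_\ell$ lies in $[0,2g^2]$. Its clock derivative is $O(g)$, because every $\rho'_{kj}$ and $\rho'_{\ell j}$ is $O(1/g)$. Together with the scale of $PM$, this gives

$$|\partial_c\Psi-\Lambda g(1/2-B)|\le Cg, \tag{7}$$

with $C$ independent of $\Lambda$. Set $\Lambda=4(C+1)$.

On $X$, the last sum in $\Phi$ is at most $\sum_\ell(R/2^\ell)g\alpha_\ell s_\ell\le4gR$. The other terms of $\Psi$ are $O(gR+g^2)$ in absolute value. Since $g\le R$, the gap bound follows.

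On $X$, the functions $B_\ell,P,M,Z_\ell$ are nonnegative and nondecreasing in every gate and trigger. Every term of $\Psi$ is therefore nonincreasing in those variables. Also, a normal vector has a nonpositive entry at any coordinate below its upper bound.

For a gate, put $u=m_{\ell j}/(g\alpha_\ell)\ge-1$. Either $\chi'(u)=1$ or $\phi(u)=1$, and $P\rho_{\ell j}\le1$. Hence

$$-\partial_{m_{\ell j}}\Psi\ge g\alpha_\ell\big(P\rho_{\ell j}\chi'(u)+\phi(u)\big)\ge g\alpha_\ell P\rho_{\ell j}.$$

At the upper bound, $a_{\ell j}=1$. Thus $|\xi_{m_{\ell j}}|\ge g\alpha_\ell P\rho_{\ell j}(1-a_{\ell j})$ in all cases. At most two indices $j$ contribute at each level, so (5) and Jensen's inequality give

$$\|\xi_m\|^2\ge\frac{g^2P^2}2\sum_\ell w_\ell(1-B_\ell)^2\ge\frac{g^2}2P^2(1-B)^2. \tag{8}$$

For the triggers, let $\tilde b_k=\sum_\ell\theta_\ell\sigma_{\ell k}B_\ell$. Then $0\le\tilde b_k\le b_k$ and $\sum_kb_k\tilde b_k=g^2B$. We have $-\partial_{z_{kj}}\Psi\ge\tilde b_k\rho_{kj}$, and so $|\xi_{z_{kj}}|\ge\tilde b_k\rho_{kj}(1-\phi(z_{kj}/b_k))$. By Cauchy–Schwarz,

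$$\|\xi_z\|^2\ge\frac12\sum_k\tilde b_k^2(1-P_k)^2\ge\frac1{2g^2}\Big(\sum_kb_k\tilde b_k(1-P_k)\Big)^2\ge\frac{g^2}2(B-P)_+^2. \tag{9}$$

Finally, $B=1$ if $c=0$, and by hypothesis $B=0$ if $c=R$. There are three cases.

- If $B<1/4$, then $c>0$, and (7) gives $\xi_c\ge g$.
- If $B>3/4$, then $c<R$, and (7) gives $\xi_c\le-g$.
- Otherwise, apply (8) when $P>1/8$ and (9) when $P\le1/8$. □

It remains to show that coordinates are discovered slowly. For agent $i$ and round $t\ge1$, define

$$\mathcal K_i^t=\{c\}\cup\{m_{\ell j}:(j-1)2^\ell\le4t\}\cup\{z_{kj}:(j+1)2^k\le4(t+r_i)\}.$$

Let $\delta_0=\frac14\min_{k,\ell}\{b_k,g\alpha_\ell\}>0$.

**Lemma 6.** *If $i'$ is $i$ or a neighbor of $i$, then $\mathcal K_{i'}^t\subseteq\mathcal K_i^{t+1}$. On the open set where all coordinates outside $\mathcal K_i^t$ have absolute value less than $\delta_0$, the following do not depend on those coordinates: $B_\ell Z_\ell$ if $i\in V_\ell$, and both $\Phi$ and membership in $X$ if $i=1$.*

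*Proof.* The inclusion follows from $|r_i-r_{i'}|\le1$.

Let $i\in V_\ell$. Gates outside $\mathcal K_i^t$ have $a_{\ell j}=0$. Thus $B_\ell$ does not depend on them, and $B_\ell\ne0$ implies $c<4t+2\cdot2^\ell$. If also $\sigma_{\ell k}\rho_{kj}(c)\ne0$, then $k\le\ell$ and

$$(j+1)2^k<c+2\cdot2^k<4t+4\cdot2^\ell\le4(t+r_i).$$

So only triggers in $\mathcal K_i^t$ contribute to $B_\ell Z_\ell$.

Let $i=1$. The coordinates outside $\mathcal K_1^t$ satisfy their box constraints, and $\phi$ and $\psi$ vanish at the corresponding arguments. They can therefore enter $\Phi$ only through a gate in $PM$. But $P\ne0$ implies $c<4t$. Then $\rho_{\ell j}(c)\ne0$ implies $(j-1)2^\ell<4t$, so that gate belongs to $\mathcal K_1^t$. □

*Proof of Theorem 2.* **Step 1: the term $D$.** Let $h=L\|x\|^2/2$. Give a farthest agent the function $\pm2N\epsilon\langle u,x\rangle$, with a fixed unit vector $u$ and a uniform random sign. Let the other $f_i$ vanish. The gap is $2\epsilon^2/L\le\Delta$, and the two sets of $\epsilon$-stationary points are disjoint. An output produced within $D$ rounds is independent of the sign, so it succeeds with probability at most $1/2$.

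**Step 2: a random instance.** Let $n_0$ be the dimension of $y$, and let $U$ be a uniformly random $n\times n_0$ matrix with orthonormal columns. Put

$$\varrho=2\max_{y\in X}\|y\|,\qquad\zeta(x)=1-\phi\big(\|x\|^2/(8\varrho^2)\big).$$

The cutoff $\zeta$ equals one near the ball of radius $\varrho$ and vanishes for $\|x\|\ge2\varrho$. It has scale $\varrho\ge s_\ell$. With $\iota$ denoting the convex indicator, define

$$
\begin{aligned}
f_i(x)&=-\frac{L_i}L\,\zeta(x)\Big((B_\ell Z_\ell)(U^\top x)+\frac{C_0}2\|x\|^2\Big)\qquad(i\in V_\ell),\\
h(x)&=\Phi(U^\top x)+\frac{C_0}2\|x\|^2+\iota\{U^\top x\in X,\ \|x\|\le\varrho\}.
\end{aligned}
$$

For agent 1 and for levels with $2^\ell<g$, use the same $f_i$ without the term $B_\ell Z_\ell$.

By Lemma 4, each $\nabla f_i$ is $(C_1L_i/L)$-Lipschitz for a constant $C_1$, and $h$ is proper, closed and convex. This remains true if some columns of $U$ are replaced by zero. On $\operatorname{dom}h$ we have $F(x)=\Psi(U^\top x)$, so the gap is $O(gR)$.

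Let $x\in\operatorname{dom}h$, and suppose that $y=U^\top x$ satisfies the hypothesis of Lemma 5. Every element of $\nabla f(x)+\partial h(x)$ has the form $U\xi+\lambda x$. Here $\xi\in\nabla\Psi(y)+N_X(y)$ and $\lambda\ge0$, with $\lambda=0$ unless $\|x\|=\varrho$. If $\|x\|=\varrho$, then $\|x-Uy\|\ge\|y\|$. In either case,

$$\|U\xi+\lambda x\|^2\ge\|\xi+\lambda y\|^2+\lambda^2\|y\|^2\ge\tfrac12\|\xi\|^2\ge(g/64)^2. \tag{10}$$

**Step 3: arbitrary algorithms.** Consider an algorithm with $T<R/8$ rounds. Define an auxiliary run with the same seed. In round $t$ of this run, agent $i$ is answered from the instance whose columns outside $\mathcal K_i^t$ are replaced by zero. By induction and the inclusion in Lemma 6, everything that agent $i$ sees or computes through its calls in round $t$ depends only on the seed and the columns in $\mathcal K_i^t$.

Call a point a *probe* if it is a gradient query, a proximal answer, or the final output of the auxiliary run. There are at most $NQT+1$ probes. Fix a probe $x$ of agent $i$ in round $t$, and condition on the seed and the columns in $\mathcal K_i^t$. Any other column $u$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. Chebyshev's inequality gives

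$$\Pr\big(\|x\|\le2\varrho,\ |\langle u,x\rangle|\ge\delta_0\big)\le\frac{4\varrho^2}{(n-n_0)\delta_0^2}.$$

For all $n$ above a threshold independent of the algorithm, none of these events occurs with probability at least $3/4$.

Suppose none occurs. By Lemma 6, the true and auxiliary functions agree on a neighborhood of each oracle probe. This also holds for gradient queries with $\|x\|>2\varrho$, where both functions vanish. All value and gradient answers are therefore correct for the true instance. Each auxiliary proximal answer is a local minimizer of the true proximal problem, and hence its unique global minimizer. By induction over the calls, the two runs coincide.

The last gate of each level lies outside $\mathcal K_1^T$, because $R-2^\ell\ge R/2>4T$. Thus the output either lies outside $\operatorname{dom}h$ or satisfies (10).

**Step 4: scaling.** Let $\beta=128C_1\epsilon/(Lg)$, and replace each function $Y\in\{f_1,\dots,f_N,h\}$ by $(L\beta^2/C_1)Y(\cdot/\beta)$. Oracle calls for the two instances simulate each other. Each $\nabla f_i$ is now $L_i$-Lipschitz, and the lower bound $g/64$ on the residual becomes $2\epsilon$. The gap is at most $C_2\epsilon^2R/(Lg)$ for a constant $C_2$.

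Put $R_0=gL\Delta/(C_2\epsilon^2)$, and recall that $D<2^K\le2D$. If $R_0<2^K$, then $\Gamma L\Delta/\epsilon^2=O(D)$, and Step 1 proves the theorem. Otherwise, take $R$ to be the largest multiple of $2^K$ not exceeding $R_0$. The gap is then at most $\Delta$, and $R\ge\max\{D,R_0/2\}$. Step 3 proves the theorem in this case. □

## 6 PROOFS OF COROLLARY 1 AND REMARK 1

*Proof of Corollary 1.* Let $\kappa_0=\max_\ell2^\ell\theta_\ell$. Summing a geometric series gives $\kappa_0\le\kappa\le4\kappa_0$. Hence $\Gamma\ge\kappa_0\ge\kappa/4$. Cauchy–Schwarz and the first constraint of (2) give $\Gamma^2\le\sum_\ell4^\ell\theta_\ell^2\le\bar r^2$.

Now let $s=\lceil\log_4K\rceil$, and split each inner sum in (2) at $\ell=k+s$. By Cauchy–Schwarz and the first constraint, the part with $\ell<k+s$ has Euclidean norm at most $\kappa\sqrt s$ in $k$. Since $\sigma_{\ell k}\le2^k$, the other part is at most $2^{1-s}\kappa$ for each $k$. Its norm is thus at most $2\kappa$. This proves the general bounds.

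In a vertex-transitive graph, the open balls of radius $D/2$ around two vertices at distance $D$ are disjoint and have equal size. With equal $L_i$, this gives $\kappa\ge D/4$, while $\bar r\le D$.

For the trees, let $K\ge4$ and take a path of length $2^{K-1}$ starting at agent 1. For each $0\le\ell<K$, attach $2^{2K-\ell}$ leaves to the path vertex at distance $2^\ell-1$. Then

$$4^K\le N\le3\cdot4^K,\qquad D=2^{K-1},\qquad1/3\le2^\ell\theta_\ell\le2.$$

Hence $\kappa=\Theta(1)$, $\bar r=\Theta(K)$ and $\Gamma=O(\sqrt{\log K})$. For the reverse bound, put $s=\lfloor\log_4K\rfloor$. Set $\sigma_{\ell k}=2^\ell/\sqrt K$ when $k=s\lfloor\ell/s\rfloor$, and set the other entries to zero. This is feasible because $4^s\le K$. It gives

$$\Gamma^2\ge\lfloor K/s\rfloor\frac{s^2}{9K}\ge\frac s{18}.\qquad\square$$

*Proof of Remark 1.* The range of $A^\top$ consists of the vectors whose blocks sum to zero. Suppose that all copies equal $x$ and that $\xi\in\nabla f(x)+\partial h(x)$. We can then choose the multiplier so that every block of $\nu$ equals $\xi/N$. This gives $N\|\nu\|^2=\|\xi\|^2$ and $A\mathbf x=0$.

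Conversely, summing the blocks of $\nu$ for an $\epsilon$-solution gives $\operatorname{dist}(0,\frac1N\sum_i\nabla f_i(x_i)+\partial h(x_1))\le\epsilon$. The definition of $\lambda_3$ gives $\sum_i\|x_i-x_1\|^2\le\|A\mathbf x\|^2/\lambda_3$, as in the proof of Lemma 8 of Chen et al. (2021). Replacing every $x_i$ by $x_1$ therefore changes the average gradient by at most $L\|A\mathbf x\|/\sqrt{N\lambda_3}\le\epsilon\sqrt{\lambda_2/\lambda_3}$. □

## References

A. Aytekin, H. R. Feyzmahdavian, and M. Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. *arXiv:1610.05507*, 2016.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

C. Chen, J. Zhang, L. Shen, P. Zhao, and Z.-Q. Luo. Communication efficient primal-dual algorithm for nonconvex nonsmooth distributed optimization. In *AISTATS*, 2021, with supplement.

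A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. In *NeurIPS*, 2022.

A. Kosson, V. Chiley, A. Venigalla, J. Hestness, and U. Köster. Pipelined backpropagation at scale: Training large models without batches. In *MLSys*, 2021.

Y. Lu and C. De Sa. Optimal complexity in decentralized training. In *ICML*, 2021.

L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye. On the complexity of decentralized smooth nonconvex finite-sum optimization. *arXiv:2210.13931*, 2022.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Transactions on Signal Processing*, 67(22), 2019.

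A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. *arXiv:2603.20735*, 2026.

A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. In *NeurIPS*, 2024.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. In *NeurIPS*, 2022.

L. Zhu, H. Lin, Y. Lu, Y. Lin, and S. Han. Delayed gradient averaging: Tolerate the communication latency for federated learning. In *NeurIPS*, 2021.
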